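\documentclass[11pt,a4paper,reqno,oneside]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Regularity and Conical Singularities of Optimal Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dimensions $N\ge2$ and the orders $2p$ for which a convex domain minimizing a Dirichlet eigenvalue of an elliptic operator, with a cost on the volume, must have a $C^1$ boundary. This happens exactly when $N=2$ or $p=1$. In these cases continuity of the leading coefficients is enough, and the same regularity holds for the clamped plate in every dimension. For all $N\ge3$ and $p\ge2$ we construct an operator with smooth coefficients and constant principal part whose unique optimal convex domain has a conical vertex. This domain also minimizes the first eigenvalue among all convex domains of the same volume.
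\end{abstract}

\section{Introduction}

Convexity is one of the simplest constraints under which a shape optimization problem has a solution (see \cite{BG}). Van Goethem \cite{VG} showed that it yields an optimal domain, inside a bounded set and with prescribed volume, for the eigenvalues of symmetric elliptic operators of any order $2p$ with continuous coefficients. This existence theory treats all orders and dimensions alike, and it says nothing about the boundary of the minimizer. The first question it leaves is whether that boundary can have corners.

For the Laplacian it cannot. Bucur \cite{Bu} proved $C^1$ regularity for functionals of the eigenvalues and the volume, and the planar minimizer of $\lambda_2$ is studied further in \cite{HO} and \cite{La}. When the perimeter enters the cost, Lamboley and Prunier \cite{LP} obtain $C^{1,1}$ regularity. Corners do appear in problems of a concave nature, for instance when the perimeter has a negative sign \cite{LNP}. The reason why they disappear for eigenvalues is that eigenfunctions carry little energy near a convex corner, so that the corner can be cut off at a profit. For second order operators this follows from the maximum principle, which is lost when $p\ge2$. Higher order problems without the convexity constraint are considered in the recent paper \cite{DHN}. We know of no result on the boundary of the higher order minimizers of \cite{VG}.

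We show that regularity, unlike existence, depends on both the order and the dimension.

\begin{quote}
{\it Convex minimizers of $\lambda_k(\Om)+\Lambda|\Om|$, $\Lambda>0$, are of class $C^1$ for all elliptic operators of order $2p$ in $\R^N$ if and only if $N=2$ or $p=1$.}
\end{quote}

The positive part is Theorem \ref{smooth}. It also covers the clamped plate in all dimensions. For a general operator it shows that the singular exposed points of a minimizer form a set of dimension at most $N-3$. Corollary \ref{volume} treats the problem with prescribed volume.

The negative part is Theorem \ref{singular}, our main result. Let $N\ge3$, $p\ge2$, and take any convex body that is smooth except at one vertex, near which it is a circular cone. Then this body is the unique global minimizer for some operator with $C^\infty$ coefficients and constant principal part. No box is present, so the vertex comes neither from an obstacle nor from rough data.

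For the positive part we combine the cutting argument of \cite{Bu} with Kozlov's results on corner exponents \cite{Ko,KMR} and with a count of non-conical scales in the manner of Cheeger and Naber \cite{CN}. For the negative part we start from a homogeneous solution in a convex cone whose energy density is unbounded, so that removing the vertex is expensive. Such a solution does not exist for the bilaplacian \cite{MM}. The use of anisotropic operators to produce bad conical points goes back to Maz'ya and Nazarov \cite{MN}, whose cones are not convex. The main work is to pass from this local fact to global optimality. Without the constraint one would gain by adding material near the vertex. We show that convexity along the generators of the cone transfers every such addition to a region where it can be controlled (Lemma \ref{geom}).

\section{Preliminary results}

Throughout, $N\ge2$ and $p\ge1$. A \emph{convex domain} is a non-empty bounded open convex set. For $D\subset\R^N$, possibly $D=\R^N$, we put
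\[
C(D)=\{\Om\subset D \text{ convex domain}\},\qquad C_m(D)=\{\Om\in C(D):|\Om|=m\}.
\]
The cone of outer normals at $x\in\partial\Om$ is denoted by $\Nc(x)$, and $x$ is \emph{singular} if $\dim\Nc(x)\ge2$. Convergence of convex domains refers to the Hausdorff distance. We use the following classical facts (see \cite{Sch} for the geometric ones).
\begin{itemize}
\item A function of $H^p(\R^N)$ vanishing a.e. outside $\Om$ belongs to $H^p_0(\Om)$.
\item $\Om_n\to\Om$ if and only if $|\Om_n\triangle\Om|\to0$. Every compact subset of $\Om$ then lies in $\Om_n$ for large $n$. Moreover the $\Om_n$ are uniformly Lipschitz, so that extension, trace and interpolation inequalities hold with uniform constants.
\item $\partial\Om$ is $C^1$ if and only if it has no singular point. The points with $\dim\Nc(x)\ge3$ form a set of $\sigma$-finite $\mathcal H^{N-3}$-measure.
\end{itemize}

We write $Ju=(\partial^\gamma u)_{|\gamma|\le p}$ and $D^ju=(\partial^\gamma u)_{|\gamma|=j}$. An \emph{elliptic operator} $L$ of order $2p$ is given by a form
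\[
Q(u,v)=\int A(x)Ju\cdot Jv\,dx,\qquad Q(u)=Q(u,u),
\]
where $A=(a_{\gamma\gamma'})$ is real, symmetric, bounded and measurable on $\R^N$. We assume that the coefficients with $|\gamma|=|\gamma'|=p$ are continuous and that
\[
L_x(\xi)=\sum_{|\gamma|=|\gamma'|=p}a_{\gamma\gamma'}(x)\,\xi^{\gamma+\gamma'}>0\qquad\text{for }\xi\ne0 .
\]
A \emph{model operator} is an elliptic operator with constant coefficients and no lower order terms, such as the frozen principal part $L_x$. By G\aa rding's inequality $L$ has eigenvalues $\lambda_1(\Om)\le\lambda_2(\Om)\le\dots$ on $H^p_0(\Om)$. They are given by the min-max formula and decrease under inclusion.

\begin{defi}
Let $\omega$ be open and convex, and let $B_R$ be the ball of radius $R$ about $0$. A function $v\in H^p(B_R)$ is a \emph{solution in $(\omega,B_R)$} if $v=0$ a.e. outside $\omega$ and $Q(v,\varphi)=0$ for all $\varphi\in C_c^\infty(\omega\cap B_R)$. It is \emph{entire} if this holds for every $R$. We set
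\[
e_v(r)=r^{-N}\int_{B_r}|D^pv|^2 .
\]
\end{defi}

\begin{lem}\label{compact}
Let $\omega_n\cap B_R\to\omega\cap B_R$ be convex domains with $|B_R\setminus\omega|>0$. Assume that the coefficients of $Q_n$ converge uniformly on $B_R$ to those of a model form $Q_0$. If $v_n$ are solutions for $Q_n$ in $(\omega_n,B_R)$ and $e_{v_n}(R)$ is bounded, then a subsequence converges, weakly in $H^p(B_R)$ and strongly in $H^p_{loc}(B_R)$, to a solution for $Q_0$ in $(\omega,B_R)$.
\end{lem}
\begin{pf}
For large $n$ the $v_n$ vanish on a fixed ball, so they are bounded in $H^p(B_R)$. A weak limit $v$ is a solution, since every test function in $\omega\cap B_R$ is admissible for large $n$. For $\zeta\in C_c^\infty(B_R)$ we have $Q_n(v_n,\zeta^2v_n)=0=Q_0(v,\zeta^2v)$, whence $Q_0(v_n-v,\zeta^2(v_n-v))\to0$. By Rellich's theorem $Q_0(\zeta(v_n-v))\to0$, and Plancherel's formula gives the strong convergence.
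\end{pf}

\begin{defi}
A \emph{corner} is a non-empty open convex cone $K$ with vertex $0$ which is neither the whole space nor a half-space. Let $L_0$ be a model operator.
\begin{itemize}
\item[(a)] $K$ is \emph{tame} for $L_0$ if there is $\vartheta\in(0,\frac12]$ such that $e_v(\vartheta)\le\frac14e_v(1)$ for every solution $v$ in $(K,B_1)$.
\item[(b)] $\mu\in\C$ is an \emph{exponent} of $(L_0,K)$ if $L_0\bigl(|x|^\mu f(x/|x|)\bigr)=0$ in $K$ for some non-zero complex function $f\in H^p_0(K\cap \partial B_1)$.
\end{itemize}
\end{defi}

\begin{lem}\label{known}
Let $L_0$ be a model operator of order $2p$ and $K$ a corner in $\R^n$.
\begin{itemize}
\item[(i)] If there is no exponent with $p-\frac n2\le\re\mu\le p$, then there is $b>0$ such that every entire solution with $e_v(R)=O(R^b)$ as $R\to\infty$ vanishes.
\item[(ii)] If $n=2$, there is no exponent with $p-1\le\re\mu\le p$.
\item[(iii)] If $K$ is a circular cone, there is no exponent with $|\re\mu-p+\frac n2|<\frac12$.
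\end{itemize}
\end{lem}
\begin{pf}
Statement (ii) is Kozlov's theorem on angles smaller than $\pi$, see \cite{Ko} and \cite[Chapter 8]{KMR}. Statement (iii) is a case of the theorem of Kozlov and Maz'ya on cones bounded by a graph, see \cite{KM} and \cite[Chapter 11]{KMR}.

Statement (i) belongs to Kondrat'ev's theory \cite{Kon}, and we recall the argument. A vertical strip contains finitely many exponents, so there is none with $p-\frac n2\le\re\mu\le p+b$ for some $b>0$. Let $\zeta$ be a radial cut-off equal to $1$ near $0$. By Poincar\'e's inequality on dyadic annuli, $\zeta v$ has a Mellin transform on $\re\mu=p-\frac n2$, and $(\zeta-1)v$ has one on $\re\mu=p+b$. Both are obtained by applying the inverse of the Dirichlet pencil of $(L_0,K)$ to the Mellin transform of $|x|^{2p}L_0(\zeta v)$, which is entire. Moving the line of integration gives $\zeta v=(\zeta-1)v$.
\end{pf}

\begin{lem}\label{criterion}
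Let $K=K'\times\R^{N-n}$, where $K'$ is a corner in $\R^n$ and $2\le n\le N$. Let $L_0'$ be the restriction of $L_0$ to functions of the first $n$ variables. If $(L_0',K')$ has no exponent with $p-\frac n2\le\re\mu\le p$, then $K$ is tame for $L_0$.
\end{lem}
\begin{pf}
Take $b$ from Lemma \ref{known}(i). We first show that an entire solution $w$ in $K$ with $e_w(R)=O(R^b)$ vanishes. For $j>n$, difference quotients and the inequalities of Caccioppoli and Poincar\'e show that $\partial_jw$ is an entire solution with $e_{\partial_jw}(R)\le CR^{-2}e_w(4R)$. Hence all derivatives of high enough order in the last $N-n$ variables vanish. If $w\ne0$, a non-zero derivative of maximal order in these variables is an entire solution in $K'$, which contradicts Lemma \ref{known}(i).

Suppose that $K$ is not tame. Then
\[
M(r)=\sup\{\rho^{-b}e_v(\rho):\ r\le\rho\le1,\ v\text{ a solution in }(K,B_1),\ e_v(1)\le1\}
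\]
is finite and tends to $\infty$ as $r\to0$. Choose $v_i$ and $\rho_i\ge1/i$ with $\rho_i^{-b}e_{v_i}(\rho_i)\ge\frac12M(1/i)$. Then $\rho_i\to0$. A suitable multiple $w_i$ of $v_i(\rho_i\,\cdot)$ satisfies $e_{w_i}(1)=1$ and $e_{w_i}(R)\le2R^b$ for $1\le R\le1/\rho_i$. By Lemma \ref{compact} a subsequence converges to a non-zero entire solution with the same growth, which is impossible.
\end{pf}

\section{The Regularity Result}

Our regularity statements all follow from one abstract result, which says that tame corners can be removed at negligible cost.

Let $\Om$ be a convex domain with a singular point, which we place at the origin. Let $\nu$ be a unit vector in the relative interior of $\Nc(0)$, and set
\[
E_h=\{x\in\overline\Om:x\cdot\nu\ge-h\},\qquad \Om_h=\Om\setminus E_h .
\]
If $\nu'\in\Nc(0)$, then $\nu-\eps\nu'\in\Nc(0)$ for small $\eps>0$. Therefore
\begin{equation}\label{face}
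x\cdot\nu'=0\quad\text{and}\quad \nu'\in\Nc(x)\qquad\text{for all }x\in E_0,\ \nu'\in\Nc(0).
\end{equation}

\begin{teo}\label{cut}
Assume that for every $x\in E_0$, every corner containing $\Om-x$ is tame for $L_x$. Then for every $k$
\[
\lambda_k(\Om_h)=\lambda_k(\Om)+o(|E_h|)\qquad\text{as }h\to0 .
\]
\end{teo}
\begin{pf}
Write $\nu=\nu_1+\nu_2$ with linearly independent $\nu_1,\nu_2\in\Nc(0)$. For $x\in E_h$ we have $-h\le x\cdot\nu_i\le0$, so that
\begin{equation}\label{wedge}
(\Om-x)/r\subset\{z:\ z\cdot\nu_1<h/r,\ z\cdot\nu_2<h/r\}.
\end{equation}
Let $u$ be an eigenfunction on $\Om$, extended by zero. For $x\in\overline\Om$ put
\[
e(x,r)=r^{-N}\int_{B_r(x)}|D^pu|^2,\qquad\Theta(x,r)=r^{-N}|\Om\cap B_r(x)|.
\]
By convexity $\Theta(x,\cdot)$ is non-increasing, and it takes values in $[0,|B_1|]$.

\emph{Step 1. There is $\eta\in(0,\frac12)$ with the following property. If $x\in E_h$, $h/\eta\le r\le\eta$ and
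\begin{equation}\label{good}
\Theta(x,\eta r)-\Theta(x,r)\le\eta,
\end{equation}
then $e(x,\vartheta r)\le\frac12e(x,r)$ for some $\vartheta\in[\eta,\frac12]$.}

Otherwise there are counterexamples $x_n,h_n,r_n$ with $\eta_n\to0$. Put $\omega_n=(\Om-x_n)/r_n$, which contains $\Om-x_n$. Along a subsequence, $x_n\to x\in E_0$ and $\omega_n\cap B_1$ converges to a convex domain $\omega\supset(\Om-x)\cap B_1$. By (\ref{good}), $|\omega\cap B_\sigma|=\sigma^N|\omega|$ for all $\sigma\in(0,1)$. Since $\sigma\omega\subset\omega\cap B_\sigma$, these two sets coincide. Hence $\omega=K\cap B_1$ for a convex cone $K\supset\Om-x$. By (\ref{wedge}) $K$ is a corner, so it is tame for $L_x$, with some $\vartheta$.

Let $v_n$ be the multiple of $u(x_n+r_n\,\cdot)$ with $e_{v_n}(1)=1$. It solves the rescaled eigenvalue equation, whose coefficients converge uniformly to those of $L_x$. Lemma \ref{compact} gives, along a subsequence, $e_{v_n}(\vartheta)\to e_v(\vartheta)\le\frac14e_v(1)\le\frac14$. This is a contradiction.

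\emph{Step 2. We have $\int_{E_h}|D^pu|^2=o(|E_h|)$.}

Fix $x\in E_h$ and start from $r=\eta$. As long as $r\ge h/\eta$, replace $r$ by $\vartheta r$ if (\ref{good}) holds and by $\eta r$ if it fails. A move of the first kind at least halves $e(x,r)$. A move of the second kind multiplies it by at most $\eta^{-N}$ and increases $\Theta$ by more than $\eta$, so there are at most $|B_1|/\eta$ such moves. The process ends with $h\le r<h/\eta$, and the number of moves tends to infinity as $h\to0$, uniformly in $x$. Thus $\sup_{x\in E_h}e(x,h)\to0$.

The convex set $E_h$ contains a homothetic copy of $\Om$ with ratio proportional to $h$, hence a ball of radius $ch$. It follows that $|E_h+B_h|\le(1+1/c)^N|E_h|$. So $E_h$ is covered by at most $Ch^{-N}|E_h|$ balls of radius $h$ centered in $E_h$, and the claim follows.

\emph{Step 3.} Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. For $u$ in the span of the first $k$ eigenfunctions put $u_h=\zeta(-x\cdot\nu/h)\,u\in H^p_0(\Om_h)$. Since $u=0$ where $x\cdot\nu>0$, Poincar\'e's inequality in the direction $\nu$ gives
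\[
\int_{E_{2h}}|D^ju|^2\le Ch^{2(p-j)}\int_{E_{2h}}|D^pu|^2,\qquad 0\le j\le p.
\]
Using Step 2 and $E_{2h}\subset2E_h$, we find
\[
|Q(u_h)-Q(u)|+\Bigl|\int u_h^2-\int u^2\Bigr|\le C\int_{E_{2h}}|D^pu|^2=o(|E_h|)\int u^2 ,
\]
uniformly in $u$. The min-max formula ends the proof.
\end{pf}

\begin{rem}\label{buckling}
The proof applies unchanged to the buckling problem $\Delta^2u=-\lambda\Delta u$, because the right-hand side is again of lower order.
\end{rem}

\section{Smooth Minimizers for Eigenvalues.}

Let $\Phi:\R^k\to\R$ be locally Lipschitz, let $\Lambda>0$, and write $\mathcal F(\Om)=\Phi(\lambda_1(\Om),\dots,\lambda_k(\Om))$. We consider the problems
\begin{gather}
\min\{\mathcal F(\Om)+\Lambda|\Om|:\ \Om\in C(D)\},\label{pen}\\
\min\{\mathcal F(\Om):\ \Om\in C_m(D)\}.\label{con}
\end{gather}
To apply Theorem \ref{cut} we need a supply of tame corners. The bounds on the exponents used in the next lemma are known (see \cite{KMR}); we include the short proofs of the last two.

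\begin{lem}\label{tame}
A corner $K$ is tame for a model operator $L_0$ in each of the following cases:
\begin{itemize}
\item[(a)] $K$ is the product of a plane angle and of $\R^{N-2}$;
\item[(b)] $p=1$;
\item[(c)] $p=2$ and the symbol of $L_0$ is the square of a quadratic form.
\end{itemize}
\end{lem}
\begin{pf}
Case (a) follows from Lemmas \ref{known}(ii) and \ref{criterion}. In the other cases we use Lemma \ref{criterion} with $n=N$. After a linear change of variables, $L_0=-\Delta$ or $L_0=\Delta^2$. Let $\mu$ be an exponent, with $f$ normalized in $L^2(S^{N-1})$. As $f$ is supported in a proper part of a hemisphere, $X=\int|\nabla f|^2>N-1$.

In case (b), $\mu(\mu+N-2)=X$, so that $\mu>1$ or $\mu<1-N$.

In case (c) put $Y=\int|\Delta_Sf|^2$, where $\Delta_S$ is the spherical Laplacian. The function $f(x)+f(-x)$ contains only spherical harmonics of even degree, whose eigenvalues are $0$ or at least $2N$. It vanishes on an open set, so it is not a polynomial. Hence $Y>2NX$ (compare \cite[Lemma 2.3]{MM}). We test the equation
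\[
\bigl(\Delta_S+(\mu-2)(\mu+N-4)\bigr)\bigl(\Delta_S+\mu(\mu+N-2)\bigr)f=0
\]
with $\bar f$. For $z=(\mu-2)(\mu+N-2)$ this gives
\[
z^2-2(X-N+2)z+Y-2NX=0,
\]
and so $\re z>0$. On the other hand $z=(\mu-2+\frac N2)^2-\frac{N^2}4$ has non-positive real part when $2-\frac N2\le\re\mu\le2$.
\end{pf}

\begin{teo}\label{smooth}
Let $L$ be an elliptic operator of order $2p$ and let $\Om$ solve (\ref{pen}).
\begin{itemize}
\item[(i)] $\partial\Om$ is $C^1$ if $N=2$, or if $p=1$, or if $p=2$ and each symbol $L_x$ is the square of a quadratic form.
\item[(ii)] In general, every singular point is joined by a segment of singular points, possibly of length zero, to a point with $\dim\Nc\ge3$. The singular exposed points form a set of $\sigma$-finite $\mathcal H^{N-3}$-measure.
\end{itemize}
\end{teo}
\begin{pf}
Let $0$ be a singular point. If the hypothesis of Theorem \ref{cut} held, passing from $\Om$ to $\Om_h$ would change the cost by $-\Lambda|E_h|+o(|E_h|)<0$. So there are $x\in E_0$ and a corner $K\supset\Om-x$ which is not tame for $L_x$. By Lemma \ref{tame} this is impossible in the cases listed in (i).

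The normals of $K$ belong to $\Nc(x)$, so Lemma \ref{tame}(a) gives $\dim\Nc(x)\ge3$. By (\ref{face}) the segment $[0,x]$ consists of singular points, and $x=0$ if $0$ is exposed.
\end{pf}

With prescribed volume one needs to know that volume has a positive price. Let $j(m)$ be the infimum in (\ref{con}).

\begin{cor}\label{volume}
The conclusions of Theorem \ref{smooth} hold for a solution $\Om$ of (\ref{con}) in each of the following cases:
\begin{itemize}
\item[(a)] $\liminf_{\delta\downarrow0}\,(j(m-\delta)-j(m))/\delta>0$;
\item[(b)] $L$ is a model operator, $\mathcal F=\lambda_k$, and $\overline\Om$ lies in the interior of $D$.
\end{itemize}
\end{cor}
\begin{pf}
It suffices to show that $\mathcal F(\Om_h)\ge\mathcal F(\Om)+c|E_h|$ for some $c>0$ and all small $h$. In case (a) this is immediate. In case (b) the dilate of $\Om_h$ with volume $m$ is admissible, so $\lambda_k(\Om_h)\ge(1-|E_h|/m)^{-2p/N}\lambda_k(\Om)$.
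\end{pf}

\begin{rem}
In particular, in every dimension, a clamped plate minimizing the $k$-th frequency among all convex domains of given volume has a $C^1$ boundary. By Remark \ref{buckling} the same is true for the $k$-th buckling load.
\end{rem}

\section{A Singular Solution in a Circular Cone.}

From now on $N\ge3$ and $p\ge2$. We write $x=(y,t)\in\R^{N-1}\times\R$ and $K=\{t>|y|\}$. The construction of the next section needs a homogeneous solution with rather precise properties.

\begin{prop}\label{cone}
There are a model operator $L_0$, with form $\int A_0D^pu\cdot D^pv$ and $A_0$ positive definite, a number $\mu\in\C\setminus\R$ and a real analytic function $f:[0,\infty)\to\C$ such that:
\begin{itemize}
\item[(i)] $U=t^\mu f(|y|^2/t^2)$ satisfies $L_0U=0$ in $\{t>0\}$;
\item[(ii)] $f(0)\ne0$, the zeros of $f$ in $(0,1)$ have order less than $p$, and $1$ is a zero of order exactly $p$;
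\item[(iii)] $\alpha=\re\mu-p$ satisfies $1-\frac N2<\alpha<0$.
\end{itemize}
\end{prop}
\begin{pf}
For non-real $\mu$ put $a=-\frac\mu2$, $b=\frac{1-\mu}2$, $c=\frac{N-1}2$ and $\kappa=c-a-b=\mu+\frac N2-1$. Let $F={}_2F_1(a,b;c;\cdot)$ be the hypergeometric function on $\C\setminus[1,\infty)$. None of its Taylor coefficients at $0$ vanishes. Their recurrence relation says that $t^\mu F(z|y|^2/t^2)$ is annihilated by $z\partial_t^2-\Delta_y$. We take
\[
L_0=\prod_{j=1}^p(z_j\partial_t^2-\Delta_y),\qquad f(s)=\sum_{j=1}^pc_jF(z_js),
\]
with $z_2=\bar z_1\notin\R$ and $z_3,\dots,z_p<0$. Then (i) holds.

The symbol of $L_0$ at $\xi=(\xi',\tau)$ is $\prod_j(|\xi'|^2-z_j\tau^2)$. The product of the first two factors is a positive definite quadratic form in $(|\xi'|^2,\tau^2)$, so it equals $\eps|\xi|^4$ plus a sum of squares. The other factors are positive definite. Thus the symbol is a sum of squares of real polynomials which span the forms of degree $p$. This provides $A_0$.

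Let $\theta=z\,d/dz$ and $X(z)=(F,\theta F,\dots,\theta^{p-1}F)(z)$. Let $\hat X(z)$ be the same vector with the last entry replaced by $1$. If
\begin{equation}\label{det}
\det\bigl(X(z_1),\dots,X(z_p)\bigr)=0,\qquad\det\bigl(\hat X(z_1),\dots,\hat X(z_p)\bigr)\ne0,
\end{equation}
then a null vector $(c_j)\neq0$ of the first matrix gives a function $f$ with a zero of order at least $p$ at $1$ and with $f(0)=\sum c_j\ne0$. We solve (\ref{det}) with $z_1$ close to $1$.

By the connection formula \cite[15.3.6]{AS}, $F=F_0+(1-z)^\kappa F_1$ near $z=1$, where $F_0$ and $F_1$ are holomorphic in $(z,\mu)$ and
\[
F_0=\frac{\Gamma(c)\Gamma(\kappa)}{\Gamma(c-a)\Gamma(c-b)}\,{}_2F_1(a,b;1-\kappa;1-z),\qquad F_1(1)=\frac{\Gamma(c)\Gamma(-\kappa)}{\Gamma(a)\Gamma(b)} .
\]
At $z=1$ we obtain
\begin{equation}\label{minors}
\frac{\theta F_0}{F_0}=\frac{ab}{\kappa-1},\qquad
\frac{\theta^2F_0}{F_0}-\Bigl(\frac{\theta F_0}{F_0}\Bigr)^2=\frac{ab(\kappa-1+a)(\kappa-1+b)}{(\kappa-1)^2(\kappa-2)} .
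\end{equation}
Since $\mu\notin\R$, these two numbers, $F_0(1)$ and $F_1(1)$ are all non-zero.

Let $\sigma\in(0,\pi)$, $T\in2\pi\N$, $w\in\C$, and choose
\[
z_1=1-e^{-T+i\sigma},\qquad\kappa=p+i+\frac wT,
\]
so that $e^{-T(\kappa-p)}=e^{-w}$ and $z_1-z_2=-2ie^{-T}\sin\sigma$. We let $T\to\infty$; in the limits all functions are evaluated at $\kappa=p+i$. The singular part of $\theta^kF(z_1)$ is $O(e^{-(p-k)T})$. Hence, locally uniformly in $w$,
\[
X(z_2)\to Y_0,\qquad\frac{X(z_1)-X(z_2)}{z_1-z_2}\to Y_1-\ell(\sigma)e^{-w}\mathbf e .
\]
Here $Y_j=(\theta^{k+j}F_0(1))_{k=0}^{p-1}$, $\mathbf e=(0,\dots,0,1)$ and
\[
\ell(\sigma)=(-1)^{p-1}\kappa(\kappa-1)\cdots(\kappa-p+2)\,F_1(1)\,\frac{\sin((1+i)\sigma)}{\sin\sigma}.
\]
The corresponding limits $\hat Y_0,\hat Y_1$ for $\hat X$ are $Y_0,Y_1$ with their last entries replaced by $1$ and $0$. After division by $z_1-z_2$, the determinants in (\ref{det}) therefore tend to $D_0-\ell(\sigma)e^{-w}D_1$ and $D_2$, where
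\begin{gather*}
D_0=\det(Y_1,Y_0,X(z_3),\dots,X(z_p)),\qquad D_1=\det(\mathbf e,Y_0,X(z_3),\dots,X(z_p)),\\
D_2=\det(\hat Y_1,\hat Y_0,\hat X(z_3),\dots,\hat X(z_p)).
\end{gather*}
In each of these the first two columns are independent, by (\ref{minors}) and $F_0(1)\neq0$. The vectors $X(z)$, $z<0$, span $\C^p$, and so do the $\hat X(z)$. Indeed, if $q$ is a polynomial and $q(\theta)F$ is constant, the Taylor series shows that $q$ vanishes at all positive integers. So $D_0,D_1,D_2$ are non-trivial analytic functions of $(z_3,\dots,z_p)$. We fix these parameters so that $D_0D_1D_2\ne0$.

Since $|\ell(\sigma)|\to\infty$ as $\sigma\to\pi$, we can fix $\sigma$ with $|\ell(\sigma)D_1|>|D_0|$. Then $D_0-\ell(\sigma)e^{-w}D_1$ has a zero with $\re w>0$. By Hurwitz's theorem, for large $T$ there is a solution of (\ref{det}) with $\kappa\notin\R$ and $0<\re\kappa-p<\frac12$. This means
\begin{equation}\label{range}
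1-\tfrac N2<\alpha<\tfrac32-\tfrac N2\le0,
\end{equation}
which proves (iii).

Let $s_0\in(0,1]$ be the smallest zero of $f$ of order at least $p$. Replacing each $z_j$ by $s_0z_j$, we may assume $s_0=1$. If the order of this zero exceeded $p$, the non-zero solution $\partial_tU$ would make $\mu-1$ an exponent of $(L_0,K)$. By (\ref{range}) this contradicts Lemma \ref{known}(iii).
\end{pf}

\section{A Minimizer with a Conical Point.}

\begin{teo}\label{singular}
Let $N\ge3$ and $p\ge2$. Let $\Om_0$ be a convex domain which coincides with $K$ near the origin and whose boundary is $C^\infty$ elsewhere. There are $\Lambda>0$ and a coercive elliptic operator $L$ with $C^\infty$ coefficients, differing from $L_0$ by terms of order at most $2p-2$, such that
\[
\lambda_1(\Om)+\Lambda|\Om|>\lambda_1(\Om_0)+\Lambda|\Om_0|\qquad\text{for every convex domain }\Om\ne\Om_0 .
\]
In particular, for $\mathcal F=\lambda_1$, $m=|\Om_0|$ and any $D\supset\Om_0$, the domain $\Om_0$ is the unique solution of both (\ref{pen}) and (\ref{con}).
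\end{teo}

Other circular cones are reduced to $K$ by an affine map. We shall first choose the eigenfunction, then an operator for which it solves the equation. We then estimate the energy on nearby convex domains, and finally add a penalty of second order.

Put $u^*=\re U$ and let $\nu$ be the outer unit normal. By Proposition \ref{cone}(ii), the energy density of $u^*$ on $\partial K$ is
\[
g^*(t)=L_0(\nu)(\partial_\nu^pu^*)^2=c\,t^{2\alpha}\cos^2(\beta\log t+\beta_0),\qquad c>0,\quad\beta=\operatorname{Im}\mu\ne0 .
\]
For some $c_1>0$ we have
\begin{equation}\label{mean}
\int_0^rg^*\,t^{N-2}dt\ge c_1\int_0^rt^{2\alpha+N-2}dt\qquad\text{for all }r>0,
\end{equation}
because the quotient of the two integrals is positive, continuous and periodic in $\log r$.

Let $Z^*\subset K$ be the set where all derivatives of $u^*$ of order at most $p-1$ vanish. On $Z^*$ we have $\re U=0$ and $\re(\mu U)=x\cdot\nabla u^*=0$, so $U=0$. Thus $s=|y|^2/t^2$ is one of the finitely many zeros of $f$ in $(0,1)$. If $k<p$ is its order, then $\re(t^\mu f^{(k)}(s))=0$. Hence $Z^*$ is a locally finite union of spheres of dimension $N-2$. After multiplying $U$ by a suitable complex number of modulus one, there is $t_1>1$ such that $g^*>0$ on $[1,t_1]$ and $Z^*$ does not meet $\{1\le t\le t_1\}$.

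The next lemma prescribes the energy density on the whole boundary. Inequality (\ref{first}) is the first order optimality condition along a generator, and the function $\xi$ in the proof is the multiplier of the convexity constraint (compare \cite{LNP}).

\begin{lem}\label{density}
There are $\Lambda>0$, $R>3t_1$ and $g\in C^\infty(0,\infty)$ such that $g=g^*$ on $(0,t_1]$, $g>0$ on $[1,\infty)$, $g=\Lambda$ on $[R,\infty)$, and
\begin{equation}\label{first}
\int_0^R(g-\Lambda)\,\varphi\,t^{N-2}dt\ge0\qquad\text{for every convex Lipschitz function }\varphi .
\end{equation}
\end{lem}
\begin{pf}
By (\ref{mean}) we can choose $\Lambda>0$ so small that $\Lambda<g^*$ on $[1,t_1]$ and $\int_0^r(g^*-\Lambda)t^{N-2}dt>0$ for $0<r\le1$. Extend $g^*|_{(0,t_1]}$ to a smooth function $g_1$ with $g_1\ge\Lambda$ on $[1,\infty)$ and $g_1=\Lambda$ for large $t$. Then
\[
\xi_1(r)=\int_0^r(r-t)(g_1-\Lambda)\,t^{N-2}dt
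\]
is positive, and affine for large $r$. Let $\xi(r)=\zeta(r/R)\xi_1(r)$, where $\zeta\ge0$ is smooth, $\zeta=1$ on $[0,\frac13]$ and $\zeta=0$ on $[\frac23,\infty)$. Put $g=\Lambda+t^{2-N}\xi''$. Since $\xi''=O(1/R)$ on $[R/3,R]$, we have $g>0$ on $[1,\infty)$ for large $R$. The integral in (\ref{first}) equals $\int\xi\,d\varphi'\ge0$.
\end{pf}

The statement of Theorem \ref{singular} is invariant under dilations. So we assume $\Om_0\cap\{t<R\}=K\cap\{t<R\}$, and we regard $g=g(t)$ as a function on $\partial\Om_0\setminus\{0\}$. Fix $\psi\in C^\infty(\R^N\setminus\{0\})$, homogeneous of degree $0$, equal to $1$ near $\overline K\setminus\{0\}$ and supported in $\{t>0\}$.

\begin{lem}\label{eigenf}
There is $u_0\in C^\infty(\R^N\setminus\{0\})$ such that:
\begin{itemize}
\item[(i)] $u_0=\psi u^*$ on $\{t<t_0\}$, for some $t_0>1$;
\item[(ii)] on $\partial\Om_0\setminus\{0\}$, the derivatives of $u_0$ of order at most $p-1$ vanish and $L_0(\nu)(\partial_\nu^pu_0)^2=g$;
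\item[(iii)] in $\Om_0$, these derivatives vanish simultaneously only on $Z=Z^*\cap\{t<1\}$;
\item[(iv)] $u_0\neq0$ a.e. in $\Om_0$, and every $w\in H^p(\Om_0)$ with $u_0\nabla w=w\nabla u_0$ is a constant multiple of $u_0$.
\end{itemize}
\end{lem}
\begin{pf}
Let $d$ be the signed distance to $\partial\Om_0$. Take a smooth function on $\R^N$ equal to $\pm\frac{d^p}{p!}\sqrt{g/L_0(\nabla d)}$ near $\partial\Om_0\cap\{t\ge1\}$. With the right sign it has the same $p$-th normal derivative as $u^*$ on $\partial K\cap\{1\le t\le t_1\}$. Join it to $\psi u^*$ by a partition of unity in $t$ whose transition takes place inside $(1,t_1)$. The result $\tilde u$ satisfies (i) and (ii).

Since $g>0$ for $t\ge1$, the points of $\Om_0\cap\{t\ge1\}$ where $\tilde u$ violates (iii) form a compact subset of $\Om_0\cap\{t>1\}$. Let $\zeta\in C_c^\infty(\Om_0\cap\{t>1\})$ equal $1$ near this set. By Sard's theorem $\tilde u$ has arbitrarily small regular values $\eps$. As $p\ge2$, the function $u_0=\tilde u-\eps\zeta$ then satisfies (i)--(iii).

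By (iii), $u_0$ vanishes to finite order at each point of $\Om_0\setminus Z$, so its zero set in $\Om_0$ is negligible. On $\Om_0\setminus Z$ define
\begin{equation}\label{P}
Pw=\frac{\sum_{|\gamma|<p}\partial^\gamma u_0\,\partial^\gamma w}{\sum_{|\gamma|<p}(\partial^\gamma u_0)^2},\qquad\text{so that}\quad Pu_0=1 .
\end{equation}
If $u_0\nabla w=w\nabla u_0$, then $w/u_0$ is locally constant on $\{u_0\ne0\}$, and there it equals $Pw$. Hence $Pw\in H^1_{loc}(\Om_0\setminus Z)$ has zero gradient. Since $Z$ has codimension two, $\Om_0\setminus Z$ is connected, and (iv) follows.
\end{pf}

As $2\alpha+N>0$, we have $u_0\in H^p_{loc}(\R^N)$ and $\bar u_0:=u_0\mathbf 1_{\Om_0}\in H^p_0(\Om_0)$. Multiplying $U$ and $u_0$ by a constant, and $g^*$, $g$ and $\Lambda$ by its square, we assume $\int_{\Om_0}u_0^2=1$.

\begin{lem}\label{operator}
There is an operator $L_1$ with $L_1u_0=0$ in $\Om_0$, whose form $Q_1(u,v)=\int A_1Ju\cdot Jv$ is that of $L_0$ plus a symmetric form in the derivatives of order at most $p-1$, with coefficients in $C_c^\infty(\R^N\setminus\{0\})$.
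\end{lem}
\begin{pf}
The function $h=-L_0u_0$ is smooth up to $\partial\Om_0$ and vanishes in $\Om_0\cap\{t<t_0\}$. In a thin collar of $\partial\Om_0\cap\{t>1\}$ let $X=\nabla d\cdot\nabla$, with formal adjoint $X^*$. Solve the ordinary differential equation $(X^*)^{p-1}w=h$ along the normals, with zero Cauchy data on $\partial\Om_0$. Then $w$ vanishes on $\partial\Om_0$, while $X^{p-1}u_0$ vanishes there exactly to first order. So $w/X^{p-1}u_0$ is smooth up to the boundary, and it is zero near $\{t=1\}$. Cutting it off in $d$ and extending it smoothly, we get a coefficient $b$ such that
\[
h_1=h-(X^*)^{p-1}(b\,X^{p-1}u_0)\in C_c^\infty(\Om_0\cap\{t>1\}).
\]
With $P$ as in (\ref{P}), add to the form of $L_0$ the terms
\[
\int b\,X^{p-1}u\,X^{p-1}v+\int_{\Om_0} h_1\,(v\,Pu+u\,Pv-u_0\,Pu\,Pv).
\]
For $u=u_0$ and $v\in C_c^\infty(\Om_0)$ their sum is $\int hv$.
\end{pf}

In particular $Q_1(\bar u_0)=0$. We now bound $Q_1$ from below on other domains.

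\begin{lem}\label{calib}
There is $G\in C^\infty(\R^N\setminus\{0\})$ with the following properties: $G=g$ on $\partial\Om_0\setminus\{0\}$, $\int_{\Om_0}G=0$, $G\ge0$ near the origin, and $|G|+|x||\nabla G|\le C|x|^{2\alpha}$ on bounded sets. Moreover, for every convex domain $\Om$, every $u\in H^p_0(\Om)$ and $v=u-u_0$,
\begin{equation}\label{lower}
Q_1(u)\ge c\|v\|^2_{H^p(\Om)}-C\|v\|^2_{H^{p-1}(\Om)}-\int_\Om G ,
\end{equation}
with $c,C>0$ independent of $\Om$ and $u$.
\end{lem}
\begin{pf}
On $\R^N\setminus\{0\}$ the function $k=L_0(\psi U)$ is homogeneous of degree $\mu-2p$ and vanishes on $K$. By Euler's relation,
\[
\sum_{i_1,\dots,i_p}\partial_{i_1}\cdots\partial_{i_p}(x_{i_1}\cdots x_{i_p}k)=\prod_{j=0}^{p-1}(\mu-2p+N+j)\;k ,
\]
and the product is not zero. Hence $L_0(\psi U)=\sum_{|\gamma|=p}(-\partial)^\gamma\tilde S_\gamma$ away from $0$, with $\tilde S_\gamma$ homogeneous of degree $\mu-p$ and zero on $K$. This identity also holds across the origin, because a homogeneous distribution of non-real degree cannot be supported at a point.

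Let $S_\gamma$, $|\gamma|=p$, be $\re\tilde S_\gamma$ multiplied by a cut-off equal to $1$ near $0$. Let $S_0=L_1u_0-\sum_{|\gamma|=p}(-\partial)^\gamma S_\gamma$, and let the other components of $S$ be zero. Then $S$ is smooth away from $0$, $S=0$ on $\Om_0$, $S_0=0$ near $0$, and
\[
Q_1(u_0,u)=\int_\Om S\cdot Ju\qquad\text{for all }u\in H^p_0(\Om).
\]
Writing $u=v+u_0$ on $\Om$, we obtain
\[
Q_1(u)=\int_\Om\bigl(A_1Jv\cdot Jv+2S\cdot Jv+2S\cdot Ju_0-A_1Ju_0\cdot Ju_0\bigr).
\]
Let $c_0>0$ be the least eigenvalue of $A_0$. Since $2S\cdot Jv\ge-\frac{c_0}2|Jv|^2-\frac2{c_0}|S|^2$, inequality (\ref{lower}) holds with
\[
G=A_1Ju_0\cdot Ju_0-2S\cdot Ju_0+\tfrac2{c_0}|S|^2 .
\]
Near $0$ only derivatives of order $p$ occur in $G$, so $G\ge0$ there, and the bounds follow from homogeneity. The other properties follow from Lemma \ref{eigenf}(ii) and $Q_1(\bar u_0)=0$.
\end{pf}

Convexity enters in the estimate of $\int_\Om G$. Let $x_*=(0,1)\in\Om_0$, and for $q\in\partial\Om_0$ put $q_\sigma=x_*+\frac{q-x_*}{1+\sigma}$. For a convex domain $\Om$ close to $\Om_0$, let $1+s$ be its gauge function with center $x_*$. Then
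\[
\partial\Om=\{q_{s(q)}:q\in\partial\Om_0\}.
\]
The function $s$ is convex on $\R^N$, its Lipschitz constant is bounded independently of $\Om$, and it is uniformly small on $\partial\Om_0$. Polar coordinates about $x_*$ give, for locally integrable $H$,
\begin{equation}\label{polar}
\int_{\Om_0}H-\int_\Om H=\int_{\partial\Om_0}\int_0^{s(q)}H_\sigma(q)\,d\sigma\,d\mathfrak m(q),\qquad H_\sigma(q)=\frac{H(q_\sigma)}{(1+\sigma)^{N+1}},
\end{equation}
where $d\mathfrak m=(q-x_*)\cdot\nu\,d\mathcal H^{N-1}$. On the conical part we have $q=(t\omega,t)$ with $\omega\in S^{N-2}$, and $d\mathfrak m=t^{N-2}dt\,d\omega$. Note that $|q_\sigma|\ge c|q|$ for small $|\sigma|$. We measure the distance from $\Om$ to $\Om_0$ by
\[
\E(\Om)=\int_{\partial\Om_0}|q|^{2\alpha-1}s^2\,d\mathfrak m ,
\]
which is finite because $2\alpha+N-2>0$.

\begin{lem}\label{geom}
There are a compact set $\Sigma\subset\partial\Om_0\setminus\{0\}$ on which $g>0$, and constants $c,C>0$, such that for all convex domains $\Om$ close to $\Om_0$
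\[
\Lambda(|\Om|-|\Om_0|)-\int_\Om G\ \ge\ c\,\E(\Om)-C\int_\Sigma s^2\,d\mathfrak m .
\]
\end{lem}
\begin{pf}
The left-hand side is (\ref{polar}) with $H=G-\Lambda$. By Lemma \ref{calib}, for small $|\sigma|$,
\begin{equation}\label{lip}
|G_\sigma(q)-g|+|H_\sigma(q)-(g-\Lambda)|\le C|q|^{2\alpha-1}|\sigma| .
\end{equation}
Let $\delta\in(0,1)$ be a small number with $g(\delta)>0$, to be chosen below. Let $I\subset(0,1)$ be a compact interval centered at $\delta$ on which $g>0$, and put
\[
\Sigma=\partial\Om_0\cap\{t\in I\text{ or }t\ge1\}.
\]
Constants depending on $\delta$ are written $C_\delta$. On $\{t\ge R\}$ we have $g=\Lambda$, so by (\ref{lip}) this part of (\ref{polar}) is at least $-C\int_\Sigma s^2d\mathfrak m$.

It remains to treat a single generator, on which $s=s(t)$ is convex for $0\le t\le R$. Let $\tilde s$ be equal to $s$ on $[\delta,R]$, and to a tangent line of $s$ at $\delta$ on $[0,\delta]$. Then $\tilde s$ is convex and $|\tilde s|\le\sup|s|+C\delta$. The difference $\phi=s-\tilde s$ is non-negative, non-increasing and zero on $[\delta,R]$, and $|\phi'|\le C$.

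Put $\mathcal S=\int_{I\cup[1,R]}s^2dt$. The value and the slopes of a convex function at an interior point of an interval are controlled by its $L^2$ norm on that interval. So $s(\delta)$, the slopes at $\delta$ and $s(2)$ are bounded by $C_\delta\sqrt{\mathcal S}$. By convexity the same bound holds for $|\tilde s|$ on $[0,2]$. Since $2\alpha+N-3>-1$,
\begin{equation}\label{tilde}
\int_0^Rt^{2\alpha+N-3}\,\tilde s^2\,dt\le C_\delta\,\mathcal S .
\end{equation}
From (\ref{first}), (\ref{lip}) and (\ref{tilde}) we get
\begin{equation}\label{partone}
\int_0^R\int_0^{\tilde s}H_\sigma\,d\sigma\;t^{N-2}dt\ge-C_\delta\,\mathcal S .
\end{equation}

If $\delta$ is small and $\Om$ is close to $\Om_0$, the points $q_\sigma$ with $\tilde s<\sigma<s$ are close to the origin, where $G\ge0$. Hence, for every $\eta\in(0,1)$,
\[
\int_{\tilde s}^sH_\sigma\,d\sigma\ge\int_{\tilde s}^{\tilde s+\eta\phi}G_\sigma\,d\sigma-C\phi
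\ge\eta g\phi-Ct^{2\alpha-1}(\tilde s^2+\eta^2\phi^2)-C\phi .
\]
We compare the terms containing $\phi$ with $W=\int_0^\delta t^{2\alpha+N-2}\phi\,dt$. We have
\begin{gather*}
\int_0^\delta g\,\phi\,t^{N-2}dt\ge c_1W,\qquad \int_0^\delta\phi\,t^{N-2}dt\le\delta^{-2\alpha}W,\\
\int_0^\delta t^{2\alpha+N-3}\phi^2dt=\frac2{2\alpha+N-2}\int_0^\delta t^{2\alpha+N-2}\phi\,|\phi'|\,dt\le CW .
\end{gather*}
The first inequality is (\ref{mean}) applied to the superlevel sets of $\phi$, which are intervals starting at $0$. Together with (\ref{tilde}) and (\ref{partone}) this yields
\[
\int_0^R\int_0^sH_\sigma\,d\sigma\;t^{N-2}dt\ge(c_1\eta-C\eta^2-C\delta^{-2\alpha})\,W-C_\delta\,\mathcal S .
\]
Since $\alpha<0$, we can choose first $\eta$ and then $\delta$ so that the coefficient of $W$ is positive. Finally $\int_0^Rt^{2\alpha+N-3}s^2dt\le CW+C_\delta\mathcal S$. Integration over $\omega\in S^{N-2}$ ends the proof.
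\end{pf}

\begin{cor}\label{local}
There are $c,C>0$ such that, for every convex domain $\Om$ close to $\Om_0$, every $u\in H^p_0(\Om)$ and $v=u-u_0$,
\[
Q_1(u)+\Lambda(|\Om|-|\Om_0|)\ge c\bigl(\|v\|^2_{H^p(\Om)}+\E(\Om)\bigr)-C\|v\|^2_{L^2(\Om)} .
\]
\end{cor}
\begin{pf}
On $\Sigma$ we have $\partial_\nu^pu_0\ne0$, so $|D^{p-1}u_0(q_\sigma)|\ge c|\sigma|$ for $q\in\Sigma$ and small $|\sigma|$. The trace of $D^{p-1}u$ on $\partial\Om$ is zero. Hence
\[
\int_\Sigma s^2\,d\mathfrak m\le C\int_{\partial\Om}|D^{p-1}v|^2\,d\mathcal H^{N-1}\le C\|v\|_{H^p(\Om)}\|v\|_{H^{p-1}(\Om)} .
\]
We insert this in Lemma \ref{geom}, add (\ref{lower}), and interpolate $H^{p-1}(\Om)$ between $L^2(\Om)$ and $H^p(\Om)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{singular}]
Let $\chi\in C^\infty(\R^N)$ be positive in $\Om_0$ and zero elsewhere. Let $V\in C^\infty(\R^N)$ be zero on $\overline{\Om_0}$, positive elsewhere and equal to $1$ outside a ball. Define
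\[
\Pi(u)=\int\chi\,|u_0\nabla u-u\nabla u_0|^2+\int Vu^2 .
\]
The coefficients of $\Pi$ are smooth, because $\chi$ vanishes to infinite order at the origin while the derivatives of $u_0$ grow at most like powers of $1/|x|$. Moreover $Q_1(\bar u_0)=\Pi(\bar u_0)=0$. We claim that, for $T$ large, the conditions
\begin{equation}\label{claim}
\Om\in C(\R^N),\quad u\in H^p_0(\Om),\quad\int u^2=1,\quad Q_1(u)+T\,\Pi(u)+\Lambda|\Om|\le\Lambda|\Om_0|
\end{equation}
force $\Om=\Om_0$ and $u=\pm\bar u_0$. The theorem then holds for the form $Q_1+T\Pi$, to which we add a multiple of $\int u^2$ to make it coercive.

Suppose that $(\Om_n,u_n)\ne(\Om_0,\pm\bar u_0)$ satisfy (\ref{claim}) with $T_n\to\infty$. By G\aa rding's inequality $(u_n)$ is bounded in $H^p(\R^N)$ and $\Pi(u_n)\to0$. A subsequence converges weakly in $H^p(\R^N)$, and strongly in $L^2(\R^N)$ because of the term $\int Vu_n^2$. The limit $u$ satisfies $\Pi(u)=0$. By Lemma \ref{eigenf}(iv), after a change of sign, $u=\bar u_0$. As $u_0\ne0$ a.e. in $\Om_0$, we get $|\Om_0\setminus\Om_n|\to0$. Also $\liminf Q_1(u_n)\ge Q_1(\bar u_0)=0$, so (\ref{claim}) gives $\limsup|\Om_n|\le|\Om_0|$. Therefore $\Om_n\to\Om_0$.

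Put $v_n=u_n-u_0$ and $\eps_n=\|v_n\|_{L^2(\Om_n)}$, so that $\eps_n\to0$. Corollary \ref{local} and (\ref{claim}) give, for large $n$,
\begin{equation}\label{final}
\|v_n\|^2_{H^p(\Om_n)}+\E(\Om_n)+T_n\Pi(u_n)\le C\eps_n^2 .
\end{equation}
If $\eps_n=0$, then $(\Om_n,u_n)=(\Om_0,\bar u_0)$, which was excluded. The functions $w_n=v_n/\eps_n$ have extensions that are bounded in $H^p(\R^N)$. A subsequence converges weakly to some $w$, and $\int_{\Om_0}w^2=1$ by Rellich's theorem. On each compact subset of $\Om_0$ we have, for large $n$,
\[
u_0\nabla u_n-u_n\nabla u_0=\eps_n(u_0\nabla w_n-w_n\nabla u_0).
\]
So (\ref{final}) implies $u_0\nabla w=w\nabla u_0$. By Lemma \ref{eigenf}(iv), $w=\pm u_0$ in $\Om_0$.

On the other hand, the normalization of $u_n$ reads
\[
2\eps_n\int_{\Om_n}u_0w_n+\eps_n^2=\int_{\Om_0}u_0^2-\int_{\Om_n}u_0^2 .
\]
The function $u_0^2$ vanishes on $\partial\Om_0\setminus\{0\}$, and $|u_0^2|+|\nabla u_0^2|\le C|x|^{2\alpha-1}$ on bounded sets. By (\ref{polar}) and (\ref{final}), the right-hand side is $O(\E(\Om_n))=O(\eps_n^2)$. Dividing by $\eps_n$ we obtain $\int_{\Om_0}u_0w=0$, a contradiction.
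\end{pf}

Theorems \ref{smooth} and \ref{singular} together give the statement announced in the introduction.

\begin{cor}
Let $N\ge2$ and $p\ge1$. The solutions of (\ref{pen}) are of class $C^1$ for all elliptic operators of order $2p$ in $\R^N$, and all $\Phi$, $\Lambda$ and $D$, if and only if $N=2$ or $p=1$. The equivalence remains true if only operators with $C^\infty$ coefficients are allowed.
\end{cor}

\begin{rem}
For $p=2$ the operator of Theorem \ref{singular} has the form
\[
Lu=\Delta_y^2u-2\re z_1\,\Delta_y\partial_t^2u+|z_1|^2\partial_t^4u-\operatorname{div}(b(x)\nabla u)+c(x)u,
\]
with a smooth symmetric matrix $b$ and a smooth function $c$. If its principal part is replaced by $\Delta^2$, then by Theorem \ref{smooth} no choice of $b$ and $c$ produces a singular solution of (\ref{pen}). The obstruction to regularity thus lies in the principal symbol.
\end{rem}

\begin{rem}
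Theorem \ref{singular} shows that the vertices allowed by Theorem \ref{smooth}(ii) do occur. We have not decided whether singular segments occur as well, nor whether a singular minimizer exists for an operator all of whose coefficients are constant.
\end{rem}

\end{document}
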